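# Near-maximum-likelihood Gaussian clustering by gossip under a covariance-ratio bound

Claude

*Autonomous unpublished manuscript*

**Abstract** Nodes in a sensor network can agree on a Gaussian mixture that describes their readings while exchanging messages of bounded size. Agreement, however, does not imply a good fit. We present a randomized gossip algorithm after which, with probability $1-\delta$, all nodes hold the same mixture of $k$ Gaussians in $\mathbb R^d$, with average log-likelihood within an additive $\varepsilon$ of the global optimum. The optimum is over mixtures whose covariances are within a factor $\kappa$ of one another, and the Gaussians may be arbitrarily ill-conditioned. The data are arbitrary, provided they do not lie on $k$ parallel hyperplanes. A message holds at most $\kappa^2k^{O(d)}\varepsilon^{-2}\ln(2/\delta)$ real numbers, regardless of the number of nodes and the spread of the data. The final local optimization is not claimed to be efficient. The proof also gives coresets of this size for these mixtures. The dependence on $\kappa$ can be made polylogarithmic for fixed $k$ and $d$. For $k\ge d^2$ and $d\ge2$, a factor $k^{\Omega(d)}$ is necessary, both for coresets and for one-message protocols.

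**Keywords** Sensor networks · Gaussian mixtures · Maximum likelihood · Coresets

## 1 Introduction

A large set of measurements is often described by a *Gaussian mixture*, and the description is judged by the likelihood it gives the data. In a sensor network the measurements are held by different nodes, none of which can store them all. The mixture must then be computed from summaries that are repeatedly combined and compressed.

Eyal, Keidar and Rom [8] proposed to do this in a single gossip process, with messages whose size does not depend on the number of nodes. Their analysis concerns convergence to a common clustering. The quality of that clustering is evaluated by simulation. We ask whether such a process can guarantee a nearly optimal fit.

Consider sensors along a fence, each reporting its position and its temperature. If some stand in the sun and others in the shade, the readings may form two long, thin, parallel clusters. A small displacement across the clusters then matters more than a large one along them. A node that has seen part of the data cannot know which direction will matter. Normalizing the data does not help, since the relevant shape is that of the clusters, which have not yet been found.

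Some constraint on the mixture is needed, because a component that collapses onto one value makes the likelihood unbounded. We use the classical affine-invariant constraint of Hathaway [14], which requires $\Sigma_j\preceq\kappa\Sigma_{j'}$ for every two covariances. It does not restrict their overall scale, orientation or condition number. Section 2 reviews earlier work, and Sect. 3 defines the problem.

In Sect. 4 we present a generic algorithm in which nodes attach random numbers to their values and forward a bounded selection of them. It estimates the averages of all functions in a family, given a selection rule that we call a *kernel*.

The main step is in Sect. 5, where we construct kernels for Gaussian mixtures. Among any $k+1$ well-fitted values, two belong to the same component. Their difference is therefore a direction in which that component is wide, and by the ratio constraint all components are wide in it. We choose the values so that $d$ such deductions, over all possible pairs, control every discarded value. No bound on the scale of the data is needed.

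In Sect. 6 we prove that a node's output is final and nearly optimal as soon as the node has heard, possibly indirectly, from everyone. Section 7 gives lower bounds. Throughout, $k\ge2$, $\kappa\ge1$, $\varepsilon,\delta\in(0,1]$, and

$$\Phi=\min\left\{\kappa^2k^{cd},\ (k+\log_2\kappa)^{ckd}\right\},$$

where $c$ is a sufficiently large absolute constant.

Our contributions are the following:

- A randomized gossip algorithm, with messages of at most $\Phi\varepsilon^{-2}\ln(2/\delta)$ tagged values, that finds an $\varepsilon$-optimal mixture of ratio $\kappa$ for any data not lying on $k$ parallel hyperplanes (Theorem 2). For data of bounded radius, a variance floor may replace the ratio constraint.
- Coresets of size $\Phi\varepsilon^{-2}$ for mixtures of ratio $\kappa$ (Corollary 1). To our knowledge, even offline and for $\kappa=1$, no previous bound is simultaneously independent of the number of values, their spread, and the condition number.
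- Lower bounds showing that $k^{\Theta(d)}$ is the right size for coresets when $k\ge d^2\ge4$ and $\kappa,\varepsilon$ are fixed (with $\varepsilon\le1/2$), and that coreset size must grow polylogarithmically with $\kappa$ when $d\ge2$. The $k^{\Omega(d)}$ bound also holds for one-message protocols (Theorem 3).

## 2 Related work

Kowalczyk and Vlassis [15] simulate Expectation Maximization (EM) by repeated aggregation. Eyal et al. [8] use one process that splits and merges weighted Gaussians. Neither bounds the gap to the global optimum. We keep the network model of [8], but our algorithm is not an instance of theirs, and its Gaussians need not be the exact moments of a partition of the data. For $k$-means, Balcan et al. [3] give guarantees on general topologies, and Cohen-Addad et al. [6] give a streaming algorithm whose number of words is independent of the stream length. In both, the metric is known in advance.

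The closest results are coresets for Gaussian mixtures. Those of Feldman et al. [9] and Lucic et al. [19] require all covariance eigenvalues to lie in $[\lambda,1/\lambda]$. Their size is polynomial in $k$, $d$ and $1/\lambda$, so they are preferable for well-conditioned mixtures in high dimension. Feldman, Kfir and Wu [10] allow any shape, but assume bounded integer coordinates, and their size grows polylogarithmically with the number of values and the coordinate range.

The latter result builds on projective clustering. Har-Peled [12] showed that covering points by two slabs admits no bounded coreset. Edwards and Varadarajan [7] obtained coresets for integer points by guessing points that span each slab and grouping the rest by distance; see also Tukan et al. [22]. Our kernels borrow this style of recursion. The new ingredient is the use of $k+1$ separated points to bound the number of groups, for arbitrary real coordinates and weights. Varadarajan and Xiao [23] pass from covering coresets to sensitivity bounds [17] at the cost of a factor $\log n$. Allowing weights lets us avoid this factor.

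Our generic algorithm combines known ideas. Estimating sums from exponential variables is due to Cohen [4], and Mosk-Aoyama and Shah [20] applied it to gossip. Nath et al. [21] studied duplicate-insensitive aggregation, and Cohen [5] studied samples that serve many objectives at once. Repeated removal of kernels follows Agarwal et al. [1].

## 3 Model and problem definitions

### 3.1 Network model

There are $n$ nodes in a strongly connected directed network with asynchronous, reliable links. Node $i$ holds a value $x_i\in\mathbb R^d$ and has private randomness. Nodes need no identifiers and do not know $n$. As in [8], messages may contain real numbers.

For the analysis we track whom a node has *heard*. Initially it has heard itself. On receiving a message, it also hears everyone the sender had heard when sending it. If every link is used infinitely often, every node eventually hears all nodes.

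### 3.2 The distributed mixture problem

**Definition 1** (*Mixture*) A mixture $\theta$ consists of weights $w_j>0$ summing to 1, means $\mu_j$, and positive definite covariances $\Sigma_j$, for $1\le j\le k$. Its density is $p_\theta=\sum_jw_j\varphi_j$, where $\varphi_j$ is the density of $\mathcal N(\mu_j,\Sigma_j)$. We write $\Theta_\kappa$ for the set of mixtures with $\Sigma_j\preceq\kappa\Sigma_{j'}$ for all $j,j'$.

Components may repeat, so mixtures with fewer components are included. For a nonempty set $P$ of nodes, let

$$\ell_P(\theta)=-\frac1{|P|}\sum_{i\in P}\ln p_\theta(x_i).$$

Following [9], we separate out a term that does not depend on the data. Let

$$H(\theta)=\sum_j\frac{w_j}{\sqrt{\det2\pi\Sigma_j}},\qquad \alpha_j=\frac{w_j}{H(\theta)\sqrt{\det2\pi\Sigma_j}},\qquad \|v\|_j^2=\tfrac12v^T\Sigma_j^{-1}v.$$

**Definition 2** (*Loss*) The loss of $\theta$ at $x$ is

$$f_\theta(x)=1-\ln\sum_j\alpha_je^{-\|x-\mu_j\|_j^2}\ \ge1.$$

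An *$\varepsilon$-coreset* is a positively weighted subset of the values that preserves $\sum_if_\theta(x_i)$ within a factor $1\pm\varepsilon$ for all $\theta\in\Theta_\kappa$.

Writing $\bar f$ for the average of $f$ over the values of $P$, we have

$$\ell_P(\theta)=\bar f_\theta-1-\ln H(\theta).\tag{1}$$

**Definition 3** (*Distributed mixture problem*) Let $P$ be the set of all nodes. With probability at least $1-\delta$, all nodes must eventually and permanently output the same $\hat\theta\in\Theta_\kappa$, with $\ell_P(\hat\theta)\le\inf_{\Theta_\kappa}\ell_P+\varepsilon$.

## 4 Generic estimation algorithm

The generic algorithm estimates $\bar f$ for every $f$ in a family $\mathcal F$ of positive functions that contains the constant function 1. We first describe the case of a single function (Sect. 4.1), then the algorithm (Sect. 4.2), and then its requirements (Sect. 4.3).

### 4.1 Example: a single sum

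A *ticket* is a pair $(x,u)$ of a value and a positive number. Its *$f$-key* is $u/f(x)$.

Suppose node $i$ issues a ticket $(x_i,u)$ for each arrival time $u$ of a rate-one Poisson process. The $f$-keys of all tickets then form a Poisson process of rate $\sum_if(x_i)$. The $t$-th smallest key is about $t/\sum_if(x_i)$, so the nodes can estimate the sum by forwarding the $t$ tickets with the smallest keys.

We must retain these tickets for infinitely many functions at once.

### 4.2 Algorithm

Algorithm 1 has integer parameters $t$ and $L$. It is instantiated with a function `kernel`, which selects a subset of a set of tickets.

```
Algorithm 1: Generic estimation algorithm, node i

1  state
2    X_i, initially {(x_i,u_1),...,(x_i,u_t)}, where u_1 < ... < u_t
     are the first arrivals of a private rate-one Poisson process
3  Periodically do
4    choose a neighbor fairly and send it a copy of X_i
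5  Upon receipt of incoming do atomically
6    Y <- X_i ∪ incoming;  X_i <- ∅
7    repeat L times
8      Z <- kernel(Y);  X_i <- X_i ∪ Z;  Y <- Y \ Z
9  function estimate(f)
10   return T_i(1)/T_i(f), where T_i(f) is the t-th smallest f-key in X_i
```

Randomness is used only at initialization. Different tickets almost surely have different numbers, so the union in Line 6 recognizes duplicates.

### 4.3 Instantiation requirements

We require the following, for some $N,A,\nu\ge1$.

**R1** For every nonempty finite collection $X$ of tickets, possibly with repetitions, `kernel`$(X)$ consists of at most $N$ of them. For every $f\in\mathcal F$, its smallest $f$-key is at most $A$ times the smallest $f$-key in $X$.

**R2** The sets $\{(x,u):u\le\tau f(x)\}$, for $f\in\mathcal F$ and $\tau>0$, have VC dimension at most $\nu$.

We also assume the usual measurability of suprema over $\mathcal F$, which holds for mixtures by continuity. With $C$ a large absolute constant, set

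$$t=\left\lceil C\varepsilon^{-2}\big(\nu\ln(16NA)+\ln(2/\delta)\big)\right\rceil,\qquad L=\lfloor3At\rfloor+1.\tag{2}$$

Every message, and every state between events, has at most $LN$ tickets. The factor $A$ affects the size of the summary but not its accuracy.

## 5 Gaussian clustering

We now take $\mathcal F=\{f_\theta:\theta\in\Theta_\kappa\}\cup\{1\}$. Section 5.1 reduces the requirements to a geometric statement, which Sect. 5.2 proves. Section 5.3 explains how a node chooses its output.

### 5.1 Generic algorithm instantiation

A family of sets with $p$ real parameters, whose membership test uses $q$ arithmetic operations, comparisons and exponentials, has VC dimension polynomial in $p$ and $q$ [2, Theorem 8.14]. The test $u\le\tau f_\theta(x)$ is equivalent to

$$\sum_j\alpha_je^{-\|x-\mu_j\|_j^2}\le e^{1-u/\tau}.$$

Hence R2 holds with $\nu$ polynomial in $k$ and $d$.

For R1, put $\rho=\sqrt\kappa$. We use only the following properties of a mixture.

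**Definition 4** (*Gauge*) A gauge consists of norms $\|\cdot\|_j$ and positive functions $g_j$ on $\mathbb R^d$, for $1\le j\le k$, such that for all $j,j',v,x,y$,

$$\|v\|_j\le\rho\|v\|_{j'},\qquad |g_j(x)-g_j(y)|\le\|x-y\|_j\le g_j(x)+g_j(y).$$

We write $g=\min_jg_j$.

The *radius* of a ticket $a=(x_a,u_a)$ is $r_a=\sqrt{u_a}$. A subset $Z\subseteq X$ has *stretch* $\Gamma$ if, for every gauge,

$$\max_{e\in X}\frac{g(x_e)}{r_e}\le\Gamma\max_{a\in Z}\frac{g(x_a)}{r_a}.$$

**Claim** *If `kernel`$(X)$ has at most $N$ tickets, includes one of least radius, and has stretch $\Gamma$, then R1 holds with $A=(1+\ln k)\Gamma^2$.*

*Proof* For $\theta\in\Theta_\kappa$, the norms of Sect. 3.2 and the functions

$$g_j(x)=\left(1+\ln(1/\alpha_j)+\|x-\mu_j\|_j^2\right)^{1/2}$$

form a gauge. Since $f_\theta=-\ln\sum_je^{-g_j^2}$, we have $g^2-\ln k\le f_\theta\le g^2$. As $f_\theta\ge1$, it follows that $f_\theta\le g^2\le(1+\ln k)f_\theta$. Squaring the stretch inequality gives R1 for $f_\theta$. The ticket of least radius gives it for the constant function. □

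### 5.2 Kernel construction

For tickets $a,b$, define their *normalized difference*

$$\Delta(a,b)=\frac{x_a-x_b}{\max(r_a,r_b)}.$$

Given a gauge, we say that $j$ *covers* $a$ if $g_j(x_a)\le r_a$. By Definition 4,

$$\text{if } j\text{ covers }a\text{ and }b,\text{ then }\|\Delta(a,b)\|_j\le2\text{ and }\|\Delta(a,b)\|_{j'}\le2\rho\text{ for all }j'.\tag{3}$$

A positive multiple of a gauge is a gauge. To prove stretch $\Gamma$, we may therefore assume that every selected ticket is covered, and show that $g(x_e)\le\Gamma r_e$ for all $e\in X$.

For a linear subspace $V$, let $|v|_V$ be the Euclidean distance from $v$ to $V$. This is a seminorm. The first lemma partitions the tickets, and finds $k+1$ tickets that are separated at the scale of the parts.

**Lemma 1** (Leaders and witnesses) *Given a nonempty $X$ and a subspace $V$, one can find $\lambda\ge0$ and a partition of $X$ into at most $k$ groups, such that:*

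1. *Each group has a leader $a$ with $r_a\le r_e$ and $|\Delta(e,a)|_V\le\lambda$ for every member $e$. Consequently $|\Delta(e,e')|_V\le2\lambda$ for every two members.*
2. *If $\lambda>0$, there is a set $W\subseteq X$ of $k+1$ witnesses with $|\Delta(b,b')|_V\ge\lambda$ for all distinct $b,b'\in W$.*

*Proof* Given a threshold $\lambda$, scan the tickets in order of nondecreasing radius. A ticket $e$ joins an earlier leader $a$ with $|\Delta(e,a)|_V\le\lambda$ if there is one, and otherwise becomes a leader. Two members of a group satisfy $|x_e-x_{e'}|_V\le\lambda(r_e+r_{e'})$, which gives item 1.

The candidate thresholds are 0 and the numbers $|\Delta(a,b)|_V$. The largest candidate produces one leader. Choose the smallest candidate $\lambda$ that produces at most $k$. If $\lambda>0$, the preceding candidate produces at least $k+1$ leaders. Their pairwise values of $|\Delta|_V$ exceed that candidate, so they are at least $\lambda$. □

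Let $y_1,\dots,y_m$ be linearly independent, and let $V_i$ be the span of the first $i$ of them. The list *dominates* a vector $v$ if

$$|v|_{V_{i-1}}\le3|y_i|_{V_{i-1}}\quad\text{for all }i\le m.$$

The list is a *frame* if each of its vectors is dominated by the list of its predecessors.

**Lemma 2** (Bounded coefficients) *If a frame $y_1,\dots,y_m$ dominates $v=\sum_i\beta_iy_i$, then $\sum_i|\beta_i|\le4^m-1$.*

*Proof* Modulo $V_{i-1}$ we have $\beta_iy_i=v-\sum_{h>i}\beta_hy_h$. Taking $|\cdot|_{V_{i-1}}$ gives $|\beta_i|\le3(1+\sum_{h>i}|\beta_h|)$. Thus

$$1+\sum_{h\ge i}|\beta_h|\le4\Big(1+\sum_{h>i}|\beta_h|\Big),$$

and the lemma follows by downward induction on $i$. □

The kernel is the set of tickets selected by `grow`$(X,\{0\})$ in Algorithm 2. The procedure does not know the mixture, so it tries every pair of witnesses.

```
Algorithm 2: grow(X, V)

1  apply Lemma 1 to X and V, and select the leaders
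2  if λ > 0 then
3    select the witnesses W
4    for each group G and each pair {b,b'} of witnesses do
5      grow(G, span(V, Δ(b,b')))
```

**Lemma 3** (Kernel) *Algorithm 2 selects at most $5k^{3d+1}$ tickets, including one of least radius. The selected set has stretch $2\rho\,4^d$.*

*Proof* Each recursive call increases $\dim V$, and $\lambda=0$ when $V=\mathbb R^d$. A call makes at most $k\binom{k+1}2\le k^3$ further calls, so there are at most $2k^{3d}$ calls in all. Each selects at most $2k+1$ tickets. The first leader of the initial call has least radius.

Fix a gauge that covers every selected ticket, and fix $e\in X$. We follow one branch of the recursion. Whenever $\lambda>0$, two of the $k+1$ witnesses are covered by the same index. Continue with this pair and with the group containing $e$.

Let $y_1,\dots,y_m$ be the normalized differences of the chosen pairs, and let $\lambda_i$ and $G_i$ be the threshold and the group at step $i$. By (3), $\|y_i\|_j\le2\rho$ for all $i$ and $j$. The branch ends at a call with $\lambda=0$. There, the leader $a$ of $e$ is selected, $r_a\le r_e$, and $v=\Delta(e,a)$ lies in $V_m$.

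The vector $v$ and all $y_h$ with $h>i$ are normalized differences of members of $G_i$. By Lemma 1, their distances to $V_{i-1}$ are at most $2\lambda_i\le2|y_i|_{V_{i-1}}$. Hence $y_1,\dots,y_m$ is a frame that dominates $v$.

Lemma 2 now gives $\|v\|_j\le2\rho(4^d-1)$ for every $j$. For an index $j$ that covers $a$,

$$g_j(x_e)\le g_j(x_a)+r_e\|v\|_j\le2\rho\,4^d\,r_e.$$ □

The factor $\rho$ comes from applying to all components what was learned about one. Keeping a separate frame for each component removes it. The proof is in Appendix A.

**Lemma 4** (Kernel for large ratios) *One can select $(k+\log_2\kappa)^{O(kd)}$ tickets, including one of least radius, with stretch $2\cdot4^d$.*

Both constructions take time polynomial in $|X|$, $d$ and the stated size bound.

### 5.3 Choosing the mixture

Fix a set $P$ of nodes. We first check that the optimum is finite.

**Lemma 5** *Suppose a finite set $Z\subset\mathbb R^d$ does not lie on $k$ parallel hyperplanes. There is $\omega>0$, depending only on $Z$ and $k$, with the following property. If the values of $P$ include $Z$, then for every $\theta\in\Theta_\kappa$,*

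$$\ell_P(\theta)\ge\frac d2\ln\frac{2\pi s^2}\kappa+\frac{\omega^2}{2\kappa|P|s^2},$$

*where $s^2$ is the least eigenvalue of $\Sigma_1$. In particular, $\ell_P$ is bounded below on $\Theta_\kappa$.*

*Proof* The projection of $Z$ on any unit vector takes at least $k+1$ values. By compactness, there is $\omega>0$ such that in every such projection some $k+1$ values are pairwise at least $2\omega$ apart.

Project on an eigenvector of $\Sigma_1$ for $s^2$. Some $x\in Z$ is then at distance at least $\omega$ from all $k$ projected means. Every component has variance at most $\kappa s^2$ in this direction, so $\|x-\mu_j\|_j^2\ge\omega^2/(2\kappa s^2)$ for all $j$. Finally, $\Sigma_j\succeq(s^2/\kappa)I$, so $H(\theta)\le(2\pi s^2/\kappa)^{-d/2}$. The bound follows from (1). □

The generic algorithm estimates $\bar f_\theta$ with a relative error. To obtain an additive error, we show that one EM step makes $\bar f_\theta$ bounded. Let

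$$B=1+\ln k+\tfrac d2(1+\ln\kappa).$$

**Lemma 6** *In each of the following cases there is $\theta'\in\Theta_\kappa$ with $\ell_P(\theta')\le\ell_P(\theta)$ and $\bar f_{\theta'}\le B$.*

1. *$\theta\in\Theta_\kappa$, and the values are not all equal.*
2. *The values lie in a ball of radius $R\ge\sigma>0$, $\kappa=R^2/\sigma^2$, and $\theta$ is any mixture with all $\Sigma_j\succeq\sigma^2I$. In this case $\theta'$ satisfies the same floor.*

*Proof* Let $\gamma_{ij}=w_j\varphi_j(x_i)/p_\theta(x_i)$. By Jensen's inequality, every mixture $\theta'$ satisfies

$$\ell_P(\theta')\le U(\theta'):=\frac1{|P|}\sum_{i,j}\gamma_{ij}\ln\frac{\gamma_{ij}}{w'_j\varphi'_j(x_i)},$$

with equality for $\theta'=\theta$. Choose $w'_j=|P|^{-1}\sum_i\gamma_{ij}$, which minimizes $U$ over the weights. Let $Q=|P|^{-1}\sum_{i,j}\gamma_{ij}\|x_i-\mu'_j\|_j^2$, measured in the norms of $\theta'$.

In case 1, keep the means and multiply all covariances by the positive factor that makes $Q=d/2$. This minimizes $U$ over a common scale and preserves the ratio constraint.

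In case 2, let $\mu'_j$ and $C_j$ be the mean and covariance of the values under weights proportional to $\gamma_{ij}$. Obtain $\Sigma'_j$ from $C_j$ by raising all eigenvalues below $\sigma^2$ to $\sigma^2$. This minimizes $\ln\det\Sigma+\operatorname{tr}(\Sigma^{-1}C_j)$ subject to the floor: in an eigenbasis of $C_j$, Hadamard's inequality for $\Sigma^{-1}$ reduces the problem to one dimension. We have $\sigma^2I\preceq\Sigma'_j\preceq R^2I$ and $Q\le d/2$.

In both cases $\ell_P(\theta')\le U(\theta')\le U(\theta)=\ell_P(\theta)$. The ratio constraint gives $\alpha'_j\ge w'_j\kappa^{-d/2}$. Using (1) and $\ln\gamma_{ij}\le0$,

$$\bar f_{\theta'}\le1+\ln H(\theta')+U(\theta')\le1+\sum_jw'_j\ln(1/\alpha'_j)+Q\le B.$$ □

**Output rule.** Run Algorithm 1 with accuracy $\varepsilon'=\varepsilon/(6B)$ in (2), and define

$$\hat\ell(\theta)=\texttt{estimate}(f_\theta)-1-\ln H(\theta).$$

A *candidate* is a mixture $\theta\in\Theta_\kappa$ with `estimate`$(f_\theta)\le2B$. If a variance floor is imposed, candidates must also satisfy it. A node outputs a candidate whose $\hat\ell$ is within $\varepsilon/3$ of the infimum over all candidates. It chooses by a fixed rule that depends only on the function `estimate`. If there is no such candidate, the output is arbitrary.

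This optimization needs no communication, and the number of its inputs does not depend on $n$. We do not bound its running time.

## 6 Convergence proof

We first show that the pool of all issued tickets gives accurate estimates (Sect. 6.1). We then show that the nodes reproduce the pool's estimates exactly (Sect. 6.2). Fix a nonempty set $P$ of nodes, assume R1 and R2, and let $F(f)=\sum_{i\in P}f(x_i)$.

### 6.1 Collective accuracy

The *sensitivity* [17] of node $i$ is $s_i=\sup_{f\in\mathcal F}f(x_i)/F(f)$. The total sensitivity $S=\sum_{i\in P}s_i$ is at least 1.

**Lemma 7** (Total sensitivity) $S\le8NA$.

*Proof* For each $i$, choose $f_i$ with $f_i(x_i)/F(f_i)\ge s_i/2$. Make $2N$ independent draws, each choosing node $i$ with probability $s_i/S$ and producing the ticket $(x_i,s_i)$.

Call a draw of node $i$ *isolated* if every other draw has an $f_i$-key more than $A$ times its own. By R1, all isolated draws belong to the kernel of the sample. So at most $N$ draws are isolated, and by symmetry the first draw is non-isolated with probability at least $1/2$.

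Condition on the first draw being $i$. If it is not isolated, some other draw $h$ satisfies

$$\frac{f_i(x_h)}{s_h}\ge\frac{f_i(x_i)}{As_i}\ge\frac{F(f_i)}{2A}.$$

For each other draw, the left side has expectation $F(f_i)/S$. By Markov's inequality and a union bound, this happens with probability at most $4NA/S$. Therefore $1/2\le4NA/S$. □

We use the relative approximation theorem [13, 18]. For sets of VC dimension at most $\nu$ and $p,\eta,\delta\in(0,1/2]$, an independent sample of size at least

$$C_0\,\frac{\nu\ln(1/p)+\ln(1/\delta)}{\eta^2p}$$

has the following property with probability $1-\delta$: every set of probability at least $p$ has empirical frequency within a factor $1\pm\eta$ of its probability. Here $C_0$ is an absolute constant.

For the analysis, continue each node's Poisson process forever. The *pool* consists of all resulting tickets of nodes in $P$. Let $T(f)$ be the $t$-th smallest $f$-key in the pool.

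**Lemma 8** (Collective accuracy) *With probability at least $1-\delta$, the following hold for all $f\in\mathcal F$:*

1. *$|T(1)/T(f)-\bar f|\le\varepsilon\bar f$.*
2. *Fewer than $L$ tickets in the pool have $f$-key at most $A\,T(f)$.*

*Proof* Let $\eta=\varepsilon/3$, and fix $\lambda\in\{(1-\eta)t,\ (1+\eta)t,\ 2At\}$. View the pool as a unit-rate Poisson process on $P\times(0,\infty)$. The tickets with $f$-key at most $\lambda/F(f)$ are those in

$$R_f=\{(i,u):u\le\lambda f(x_i)/F(f)\}.$$

This region has measure $\lambda$. Every $R_f$ lies in $\Omega=\{(i,u):u\le2\lambda s_i\}$, which has measure $2\lambda S$.

By a Chernoff bound, the number of tickets in $\Omega$ is within a factor $1\pm\eta/5$ of $2\lambda S$, except with probability $\delta/6$. Conditioned on their number, these tickets are independent and uniform in $\Omega$.

Apply the relative approximation theorem with $p=1/(2S)$, accuracy $\eta/5$ and failure probability $\delta/6$. Its hypotheses follow from R2, Lemma 7 and (2). Thus, except with probability $\delta/3$, every $R_f$ contains $(1\pm\eta/2)\lambda$ tickets. With probability $1-\delta$ this holds for all three values of $\lambda$.

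Since $(1+\eta/2)(1-\eta)<1\le(1-\eta/2)(1+\eta)$, the first two values give

$$(1-\eta)t\le F(f)\,T(f)\le(1+\eta)t.$$

Applying this to $f$ and to the constant function proves item 1. It also gives $A\,T(f)\le2At/F(f)$. By the third value of $\lambda$, at most $3At<L$ tickets have keys this small. □

### 6.2 Distributed convergence

A ticket of the pool is *essential* if its $f$-key is at most $T(f)$ for some $f\in\mathcal F$.

**Lemma 9** (Survival) *Suppose the conclusions of Lemma 8 hold. In every execution, a node that has heard a set $P'\subseteq P$ holds only tickets issued by $P'$, and it holds all essential tickets of the nodes in $P'$.*

*Proof* We use induction on the events. Initially the statement holds, since a ticket beyond a node's first $t$ has a strictly larger key than $t$ other tickets under every $f$, and so is not essential. Sending only copies a state.

Consider a receipt after which the heard set is contained in $P$. By induction, the union in Line 6 satisfies the statement. Suppose that a ticket $e$ of the union, essential for $f$, is discarded. Then $e$ belongs to $Y$ in all $L$ iterations. By R1, each of the $L$ disjoint kernels contains a ticket with $f$-key at most $A\,T(f)$. This contradicts item 2 of Lemma 8. □

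**Theorem 1** *Assume R1 and R2, and fix the inputs and a nonempty set $P$ of nodes. With probability at least $1-\delta$, the following holds in every execution of Algorithm 1. All nodes that have heard exactly $P$ have the same function `estimate`, and $|\texttt{estimate}(f)-\bar f|\le\varepsilon\bar f$ for all $f\in\mathcal F$.*

*Proof* By Lemma 9, such a node holds a subset of the pool that includes every essential ticket. Hence $T_i(f)=T(f)$ for all $f$, and Lemma 8 applies. □

We can now prove the main result.

**Theorem 2** *Instantiate Algorithm 1 as in Sect. 5, with the kernel that gives the smaller bound. Every message has at most $\Phi\varepsilon^{-2}\ln(2/\delta)$ tickets. For any inputs and any fixed nonempty set $P$, with probability at least $1-\delta$, the following hold in every execution for all nodes that have heard exactly $P$.*

1. *They have the same $\hat\ell$, and $|\hat\ell(\theta)-\ell_P(\theta)|\le\varepsilon\bar f_\theta$ for all $\theta\in\Theta_\kappa$.*
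2. *If the values of $P$ do not lie on $k$ parallel hyperplanes, and no floor is imposed, they output the same $\hat\theta\in\Theta_\kappa$, and*
$$\ell_P(\hat\theta)\le\inf_{\theta\in\Theta_\kappa}\ell_P(\theta)+\varepsilon.$$
3. *If the values lie in a ball of radius $R\ge\sigma$, the floor $\Sigma_j\succeq\sigma^2I$ is imposed, and $\kappa=R^2/\sigma^2$, they output the same mixture. It is within $\varepsilon$ of optimal among all $k$-component mixtures that satisfy the floor.*

*Proof* Lemma 3 gives $NA\le\kappa k^{O(d)}$, and Lemma 4 gives $NA\le(k+\log_2\kappa)^{O(kd)}$. By (2) with accuracy $\varepsilon'$,

$$LN=O\big(NA\,B^2\,\nu\ln(16NA)\,\varepsilon^{-2}\ln(2/\delta)\big).$$

This gives the size bound, since $\ln^3(2\kappa)=O(\kappa)$ and $\nu$ is polynomial in $k$ and $d$.

Theorem 1 and (1) give agreement, and $|\hat\ell(\theta)-\ell_P(\theta)|\le\varepsilon'\bar f_\theta$. This proves item 1.

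Every candidate has $\bar f_\theta\le2B/(1-\varepsilon')\le3B$, so its error is at most $\varepsilon/2$. The function $\ell_P$ is bounded below on the candidates, by Lemma 5 or by the floor, and hence so is $\hat\ell$.

Let $\theta$ be any competing mixture, and take $\theta'$ from Lemma 6. Then $\theta'$ is a candidate with error at most $\varepsilon/6$. Therefore

$$\ell_P(\hat\theta)\le\hat\ell(\hat\theta)+\frac\varepsilon2\le\hat\ell(\theta')+\frac{5\varepsilon}6\le\ell_P(\theta')+\varepsilon\le\ell_P(\theta)+\varepsilon.$$ □

Taking $P$ to be all nodes solves the problem of Definition 3 for data not lying on $k$ parallel hyperplanes. The good event depends only on the initial tickets, so the scheduler may know them. Outputs stabilize in the time needed to hear everyone. For example, if nodes send to all neighbors in synchronous rounds, this is the network diameter. Lost or duplicated messages do not affect correctness.

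Lemma 7 also has an offline consequence.

**Corollary 1** *Every finite data set in $\mathbb R^d$ has an $\varepsilon$-coreset for $\Theta_\kappa$ of size at most $\Phi\varepsilon^{-2}$.*

*Proof* The sensitivity sampling theorem [11] gives a coreset of size $O(S\nu\ln(2S)/\varepsilon^2)$ whenever the sets $\{i:f(x_i)/s_i\ge\tau\}$ have VC dimension at most $\nu$. This condition follows from R2, and Lemma 7 bounds $S$. □

Letting a common covariance shrink to zero shows that the same coreset preserves the $k$-means cost under every positive definite quadratic form simultaneously.

## 7 Lower bounds

Our algorithm lets one party summarize its data in a single message, from which a second party fits their combined data. We show that the growth of this message with $k$ and $d$ is unavoidable. For estimating all likelihoods, growth with $\kappa$ is unavoidable too.

**Theorem 3** *Let $k,d\ge2$ and $m=\min(k,d)$, and put*

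$$M_1=\Big(\frac k{d-1}\Big)^{(d-1)/2},\qquad M_2=\Big(\frac{\log_2\kappa}{12m^2}\Big)^{m-1}.$$

1. *Some data set has no $\frac12$-coreset for $\Theta_\kappa$ with fewer than $\max(M_1,M_2)$ points. Any summary that estimates all $\bar f_\theta$ within a factor $1\pm\frac12$, with probability at least $\frac12$, needs $\Omega(\max(M_1,M_2))$ bits in the worst case.*
2. *Let $\kappa=1$. Suppose that after one message from Alice, Bob outputs with probability $2/3$ a mixture within 1 of optimal for their combined data, whenever these do not lie on $k$ parallel hyperplanes. Then the message has $\Omega(M_1)$ bits in the worst case.*

*Proof* Call a set $Y$ *exposed* if for every $y\in Y$ there is $\theta\in\Theta_\kappa$ with

$$\sum_{y'\in Y\setminus\{y\}}f_\theta(y')\le f_\theta(y)/5.$$

In a $\frac12$-coreset of an exposed set, each point has weight at most $\frac32\cdot\frac65=\frac95$, by its own mixture. If $y$ were omitted, its mixture would have coreset cost at most $\frac9{25}f_\theta(y)$, which is too small. So the coreset contains all of $Y$.

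Similarly, the estimates for a subset of size $\lfloor|Y|/2\rfloor$ determine that subset. For some fixed choice of the summary's randomness, at least half of these subsets are recovered. This requires $|Y|-O(\log|Y|)$ bits. For item 1, it remains to construct exposed sets.

*The bound $M_1$.* Let $q=\lfloor\sqrt{k/(d-1)}\rfloor$, and let $Y$ consist of the points $y_p=(p,|p|^2)$ for $p\in\{0,\dots,q\}^{d-1}$. Then $|Y|\ge M_1$.

Fix $p$. There is an affine function $h(y)=\langle v,y\rangle+b$, with $v\ne0$, such that $h(y_{p'})=|p'-p|^2$. It vanishes at $y_p$ and takes values in $\{1,\dots,k\}$ on the rest of $Y$. Let $\theta_\tau$ have equal weights, fixed means with $h(\mu_j)=j$, and common inverse covariance $I+\tau vv^T$. As $\tau\to\infty$, the loss at $y_p$ diverges and the other losses stay bounded. So $Y$ is exposed.

*The bound $M_2$.* We use exponentially spaced points, in the spirit of [12]. Let $G=8^m$ and $J=\lfloor\log_2\kappa/(12m)\rfloor$. Let $Y$ consist of the points

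$$y_a=(G^{a_1},\dots,G^{a_m},0,\dots,0),$$

for nonnegative integer vectors $a$ with sum $J$. Then $|Y|=\binom{J+m-1}{m-1}\ge((J+1)/m)^{m-1}\ge M_2$.

Fix $a$. For $j\le m$, let $Q_j$ be the diagonal quadratic form with entry $G^{-2a_j}$ in position $j$ and $G^{-4J}$ elsewhere. Take equal weights, zero means and inverse covariances $\tau Q_j$. The covariance ratio is at most $G^{4J}\le\kappa$. As $\tau\to\infty$, the function $2f_\theta/\tau$ tends to $\min_jQ_j$, which is at least 1 at $y_a$.

For $b\ne a$, put $s=\max_j(a_j-b_j)$, so that $1\le s\le J$. Then $\min_jQ_j(y_b)\le mG^{-2s}$. The numbers $b_j-a_j+s$ are nonnegative and sum to $ms$, so at most $4^{ms}$ vectors $b$ have a given $s$. The other points therefore contribute at most $m\sum_{s\ge1}16^{-ms}<1/5$, and $Y$ is exposed.

*Item 2.* Alice holds a subset of the first set $Y$, and Bob wishes to know whether it contains $y_p$. This is the index problem, which needs $\Omega(|Y|)$ bits of one-way communication [16].

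Bob takes $k(d-1)+1$ points in general position in the hyperplane $h=1$, and one point in each of the hyperplanes $h=2,\dots,k$. Call this set $Z$. If $k$ parallel hyperplanes cover $Z$, one of them contains $d$ of the points chosen on $h=1$, and so equals that hyperplane. They must therefore be exactly the hyperplanes $h=1,\dots,k$. Bob adds one more point, in a fixed bounded region, with $h=1+\tau^{-1/2}$, where $\tau>1$. The combined data now satisfy the promise.

If Alice does not hold $y_p$, then $\ell(\theta_\tau)\to-\infty$ as $\tau\to\infty$. Hence the least covariance eigenvalue of any near-optimal mixture tends to zero.

If she holds $y_p$, apply Lemma 5 to $Z\cup\{y_p\}$. The optimum is bounded above, independently of $\tau$, by the value of a standard Gaussian. Hence the least eigenvalue of any near-optimal mixture is bounded away from zero.

Both statements are uniform over Alice's finitely many inputs. For large $\tau$, Bob can therefore read the answer from his output. □

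## 8 Conclusion

We showed that, for mixtures of bounded covariance ratio, one gossip process suffices to agree on a mixture of nearly maximal likelihood. The message size depends neither on the network nor on the spread or conditioning of the data. The proof rests on a small subset of weighted points that controls all such mixtures at once.

Two questions remain open. The exponent of $\log\kappa$ in the coreset size lies between $\min(k,d)-1$ and $O(kd)$. We also do not know whether a deterministic algorithm can give the same guarantee.

## Appendix A: Kernel for large ratios

**Lemma 4** (restated) *One can select $(k+\log_2\kappa)^{O(kd)}$ tickets, including one of least radius, with stretch $2\cdot4^d$.*

*Proof* We use two mutually recursive procedures. Each call has a set $X$ of tickets and its own copy of a state. In the state, some indices $j$ have an *anchor* ticket $a_j$ and a frame, whose span we denote by $E_j$. We maintain the invariant

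> (I) For every anchored $j$ and every $e\in X$, we have $r_{a_j}\le r_e$, and frame $j$ dominates $\Delta(e,a_j)$.

Let $\zeta_j(e)=|\Delta(e,a_j)|_{E_j}$. We call $j$ *graded* on $X$ if $0<\zeta_j(e)\le3\zeta_j(b)$ whenever $b,e\in X$ and $r_b\le r_e$. Both (I) and this property pass to subsets. The construction starts with `probe` on all the tickets, with no anchors.

**Procedure `probe`$(X)$.** It is called on a nonempty set on which all anchored indices are graded. It selects a ticket $b\in X$ of least radius. For each $j\in\{1,\dots,k\}$, it opens a separate branch:

- If $j$ has no anchor, set $a_j=b$, with an empty frame.
- Otherwise, append $\Delta(b,a_j)$ to frame $j$.

It then calls `sort`$(X,j)$ in that branch.

In the second case the new vector lies outside $E_j$, because $j$ is graded, and it is dominated by its predecessors, by (I). Also $\zeta_j(e)\le3\zeta_j(b)$ for all $e\in X$. So the longer list is a frame, and (I) is preserved.

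**Procedure `sort`$(X,j)$.** It is called when all anchored indices other than $j$ are graded. It removes the tickets with $\zeta_j(e)=0$, and returns if none remain. Otherwise it applies Lemma 1 to the remaining tickets and $E_j$, and selects the witnesses if $\lambda>0$. It divides the tickets into three kinds.

*Far tickets* have $\zeta_j(e)>2\lambda$. Divide them by their leader. For a far ticket $e$ with leader $a$,

$$|x_e-x_a|_{E_j}\le\lambda r_e<\tfrac12|x_e-x_{a_j}|_{E_j}.$$

Thus $r_e\zeta_j(e)$ lies between $\frac23D$ and $2D$, where $D=|x_a-x_{a_j}|_{E_j}$. Hence $j$ is graded on each of these at most $k$ classes. Call `probe` on each nonempty class.

*Middle tickets* have $\lambda/\rho<\zeta_j(e)\le2\lambda$. Divide them into $h=\lceil\log_2(2\rho)\rceil$ classes, in each of which $\zeta_j$ varies by a factor of at most 2. Then $j$ is graded on each class. Call `probe` on each nonempty class.

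*Near tickets* have $0<\zeta_j(e)\le\lambda/\rho$. If there are any, then $\lambda>0$. For each pair of witnesses $b,b'$, open a branch, append $y=\Delta(b,b')/(2\rho)$ to frame $j$, and call `sort` on the near tickets and $j$.

To check this last step, note that for every subspace $V$,

$$|\Delta(b,b')|_V\le|\Delta(b,a_j)|_V+|\Delta(b',a_j)|_V.$$

By (I), the old frame therefore dominates $y$. Moreover $|y|_{E_j}\ge\lambda/(2\rho)>0$, so every near ticket has $\zeta_j(e)\le2|y|_{E_j}$. The longer list is a frame, and (I) is preserved.

**Size.** Every call to `sort` follows the addition of an anchor or a frame vector. A branch has at most $k(d+1)$ such additions. Let $\beta=k(k+h)+k^2$. A call to `sort`, together with the calls to `probe` that it makes directly, selects at most $\beta$ tickets and makes at most $\beta$ further calls to `sort`. So at most $\beta^{k(d+1)+2}=(k+\log_2\kappa)^{O(kd)}$ tickets are selected. The first has least radius.

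**Stretch.** Fix a gauge that covers all selected tickets, and fix a ticket $e$. We follow a branch along which $e\in X$, each anchor $a_j$ is covered by $j$, and every vector $y$ of frame $j$ has $\|y\|_j\le2$.

In `probe`, choose an index that covers $b$. By (3), the conditions are preserved. In `sort`, follow the class containing $e$. If $e$ is near, choose two witnesses covered by a common index. By (3), the appended vector has $\|y\|_j\le1$.

The branch is finite, and it can end only when $e$ is removed with $\zeta_j(e)=0$ for some $j$. At that point $\Delta(e,a_j)$ lies in the span of frame $j$ and is dominated by it. Lemma 2 gives

$$g_j(x_e)\le r_{a_j}+2(4^d-1)r_e\le2\cdot4^dr_e.$$ □
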